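# Maximum-Lifetime Routing with Directional Antennas: A 3-Approximation for Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-way multicast and anycast over a single routing tree in a wireless network with directional antennas. A node spends power on each of its tree links, and the goal is to connect a set of terminals so that the first battery runs out as late as possible. For arbitrary batteries and link powers, Lewin-Eytan, Naor and Orda gave an $O(\log^2 n)$-approximation. The best published ratio known to us is 7, due to Fukunaga and Nagamochi.

We give a deterministic polynomial time 3-approximation. This ratio was previously known only when every node is a terminal, and no constant ratio below 2 is possible unless P = NP. The result follows from an additive guarantee. If some Steiner tree satisfies given bounds on the weighted degrees, we find a Steiner tree in which every node satisfies its bound once its two heaviest links are discounted.

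The same algorithm is a 4-approximation for one-way multicast when link powers are symmetric and all batteries are equal.

## 1 Introduction

A battery-operated network stops serving a session as soon as one node on the routing tree is exhausted. With directional antennas, a node pays separately for each of its tree neighbors. Its rate of consumption is therefore its *weighted degree*, the total power of its incident tree edges. Maximizing the lifetime amounts to finding a Steiner tree in which every weighted degree is small relative to the corresponding battery.

Lewin-Eytan, Naor and Orda [7] studied this problem for two-way multicast and for anycast. For a single power level they obtained a 2-approximation by adapting the minimum-degree Steiner tree algorithm of Fürer and Raghavachari [3]. Their main optimization theorem [7, Theorem 4] allows arbitrary powers. On a network of $n$ nodes, it gives the ratio $O(\log^2 n)$ for Steiner trees and $O(\log n)$ for spanning trees.

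Constant ratios were later obtained by iterative rounding, following the work of Singh and Lau [10] on unweighted degrees. Fukunaga and Nagamochi [2] approximate weighted degree bounds within a factor of 4 for spanning trees, and within a factor of 7 for survivable networks, which include Steiner trees. Their algorithms also control the total cost. Linhares, Olver, Swamy and Zenklusen [8, Theorem 9] round fractional matroid bases subject to knapsack constraints. Applied to the graphic matroid, their theorem gives the ratio 3 for spanning trees. It does not cover Steiner trees, which are not the bases of a matroid. On the negative side, Ghodsi et al. [4] proved that the ratio $2-\varepsilon$ is NP-hard to achieve, already for spanning trees and equal batteries.

In this work we obtain the ratio 3 for arbitrary terminal sets, powers and batteries. More precisely, the ratio is at most $1+2\rho$, where $\rho\le 1$ is the largest fraction of a battery that a single link of an optimal tree consumes during that tree's lifetime. The improvement concerns Steiner trees. For spanning trees we match the ratio implied by [8].

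The algorithm has two stages. First, a fractional solution is used to replace the energy constraint of each node by a chain of cardinality constraints. This uses the sorting idea of Shmoys and Tardos [9]. Second, a combinatorial procedure finds a Steiner tree satisfying all the chains. It extends the deferred edge swaps of [3], which are also used in [7]. Like Bhattacharya, Farokhnejad and Wang [1], we arrange these swaps so as to grow a feasible forest.

The main point is that the second stage needs only one spare edge for the whole chain of a node. Zenklusen [11] introduced this way of measuring violation, and obtained eight spare edges for minimum-cost spanning trees with a matroid at each node. To handle Steiner nodes, our relaxation charges a node for its heaviest edge to the extent that the node is *unused*. This charge makes the final counting argument balance.

Table 1 compares the ratios.

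| Arbitrary powers and batteries | Ratio in [7] | Best previous ratio | This paper | Hardness |
|---|---|---|---|---|
| Steiner tree | $O(\log^2 n)$ | 7 [2] | **3** | $2-\varepsilon$ [4] |
| Spanning tree | $O(\log n)$ | 3 [8] | 3 | $2-\varepsilon$ [4] |

*Table 1: Approximation ratios for the maximum-lifetime tree problem.*

Section 2 sets up the model. Section 3 reduces the problem to rounding a linear program, and Section 4 gives the rounding algorithm and the main theorem. Section 5 treats antenna limits and one-way multicast. Section 6 concludes.

## 2 The Directional Environment: Model & Problem Formulation

We use the single-recipient model of [7]. The network is an undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. Node $v$ has a battery $b(v)>0$, and transmitting over edge $e$ in either direction takes power $p(e)>0$. All data are rational.

We are given a set $N\subseteq V$ of at least two *terminals*, all in one component of $G$, and we fix a root $r\in N$. A *Steiner tree* is a subtree of $G$ containing $N$. For a subgraph $H$, let $\delta_H(v)$ be the set of its edges incident to $v$, and let
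$$\mathrm{wdeg}_H(v)=\sum_{e\in\delta_H(v)}p(e).$$
We write $\delta(v)$ for $\delta_G(v)$.

**Definition 1.** The *lifetime* of a Steiner tree $T$ is
$$l(T)=\min_{v\in V(T)}\frac{b(v)}{\mathrm{wdeg}_T(v)}.$$
The maximum lifetime of a Steiner tree is denoted by $\sigma^*$.

Both two-way multicast and anycast ask for a Steiner tree of maximum lifetime.

For an edge $e=uv$, put $\tau(e)=p(e)/\min\{b(u),b(v)\}$. For a Steiner tree $T$, put
$$\tau(T)=\max_{e\in T}\tau(e),\qquad \rho(T)=\tau(T)\,l(T).$$
Each edge of $T$ is counted in the weighted degrees of both its endpoints. Hence $\tau(T)\le 1/l(T)$, that is, $\rho(T)\le1$.

## 3 Weighted Degree Bounds & a Linear Relaxation

As in [7], we approach the lifetime through a problem with prescribed bounds.

**WBD-ST Problem:** Given $G$, $p$, $N$ and a bound $B(v)\ge0$ for every node, find a Steiner tree $T$ with $\mathrm{wdeg}_T(v)\le B(v)$ for all $v$.

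Let $M(v)$ be the largest power of an edge in $\delta(v)$, with $M(v)=0$ if $v$ is isolated. Our relaxation uses the standard directed cut constraints with node variables (see [5]). Each edge $e=uv$ gives two arcs, with variables $z(u,v),z(v,u)\in[0,1]$, and we write $x(e)=z(u,v)+z(v,u)$. Each node has a variable $y_v\in[0,1]$. The program $\mathrm{LP}(G,B)$ consists of the constraints

$$y_t=1\qquad\text{for all }t\in N, \tag{1}$$

$$\sum_{(u,u'):\ u\notin S,\ u'\in S} z(u,u')\ \ge\ y_v\qquad\text{for all }S\subseteq V\setminus\{r\}\text{ and }v\in S, \tag{2}$$

$$(1-y_v)\,M(v)+\sum_{e\in\delta(v)}p(e)\,x(e)\ \le\ B(v)\qquad\text{for all }v\in V. \tag{3}$$

Constraints (2) can be separated by minimum cut computations, so the program is solvable in polynomial time. For an edge set $A$, we write $x(A)=\sum_{e\in A}x(e)$.

**Lemma 1.** *Suppose that $M(v)\le B(v)$ for all $v$, and that some Steiner tree $T^\circ$ satisfies the bounds $B$. Then $\mathrm{LP}(G,B)$ is feasible.*

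**Proof.** Direct $T^\circ$ away from $r$. Let $z$ and $y$ be the indicator vectors of its arcs and nodes. Then (1) and (2) hold. The left side of (3) equals $\mathrm{wdeg}_{T^\circ}(v)$ if $v$ is in the tree, and $M(v)$ otherwise. ∎

The next theorem converts additive rounding into a lifetime guarantee. It uses the pruning of heavy choices due to Lenstra, Shmoys and Tardos [6].

**Theorem 1.** *Let $\gamma\ge 0$. Suppose a polynomial time algorithm turns any feasible solution of any program $\mathrm{LP}(G,B)$ into a Steiner tree with weighted degrees at most $B(v)+\gamma M(v)$. Then one can find, in polynomial time, a Steiner tree $T$ such that*
$$\frac1{l(T)}\le\frac1{l(T^\circ)}+\gamma\,\tau(T^\circ)\qquad\text{for every Steiner tree }T^\circ .$$

**Proof.** For each of the at most $m$ values $\theta\in\{\tau(e):e\in E\}$, let $G_\theta$ be the graph on $V$ formed by the edges with $\tau(e)\le\theta$. In this graph, $M(v)\le\theta\, b(v)$ for all $v$.

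Treat $\lambda$ as an additional variable, and minimize it subject to $\mathrm{LP}(G_\theta,\lambda b)$. If this program is feasible, let $\lambda_\theta$ be its value, and round an optimal solution to a tree $T_\theta$. Then
$$\mathrm{wdeg}_{T_\theta}(v)\le(\lambda_\theta+\gamma\theta)\,b(v)\qquad\text{for all }v.$$
Return the tree $T_\theta$ of largest lifetime.

Now fix $T^\circ$, and take $\theta=\tau(T^\circ)$ and $\lambda^\circ=1/l(T^\circ)$. The tree $T^\circ$ lies in $G_\theta$ and satisfies the bounds $\lambda^\circ b$. Since $\theta\le\lambda^\circ$, Lemma 1 applies to $G_\theta$ and gives $\lambda_\theta\le\lambda^\circ$. Thus $1/l(T_\theta)\le\lambda^\circ+\gamma\theta$. ∎

## 4 Arbitrary Transmission Powers, Arbitrary Batteries

We now provide the algorithm required by Theorem 1, with $\gamma=2$. Fix a feasible solution $(z,y)$ of $\mathrm{LP}(G,B)$.

We first replace the powers by integer levels. We then describe a structure that would prove the program infeasible. Since this structure cannot occur, the algorithm can always make progress.

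### 4.1 From Powers to Levels

Consider a node $v$, and list its edges as $e_1,\dots,e_d$ in order of nonincreasing power. Define
$$X_0=1-y_v,\qquad X_i=X_{i-1}+x(e_i)\quad(1\le i\le d).$$
The *level* of $e_i$ at $v$ is
$$\ell_v(e_i)=\max\{2,\ \lceil X_i\rceil+1\}.$$
Levels are nondecreasing along the list. An edge may have different levels at its two endpoints. For an integer $k\ge0$, let
$$P_v(k)=\{e\in\delta(v):\ell_v(e)\le k\}.$$

A set $A\subseteq\delta(v)$ *fits at $v$* if $|A\cap P_v(k)|\le k$ for all $k\ge 0$. A subgraph $H$ is *admissible* if $\delta_H(v)$ fits at $v$ for every node $v$. Subgraphs of admissible graphs are admissible.

**Lemma 2.** *The following hold at every node $v$.*

*(a) Every set of at most two edges of $\delta(v)$ fits at $v$.*

*(b) For every integer $k\ge2$, we have $x(P_v(k))\le k-2+y_v$.*

*(c) If $A$ fits at $v$, then the edges of $A$ other than its two heaviest have total power at most $B(v)$.*

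**Proof.** Part (a) holds because $P_v(0)=P_v(1)=\emptyset$.

For (b), let $i$ be the largest index with $X_i\le k-1$. It exists because $X_0\le1$. Then $P_v(k)=\{e_1,\dots,e_i\}$, and so
$$x(P_v(k))=X_i-X_0\le k-2+y_v.$$

For (c), define a function $\varphi$ on $(0,X_d]$ by setting $\varphi=M(v)$ on $(0,X_0]$ and $\varphi=p(e_i)$ on $(X_{i-1},X_i]$. By (3), its integral is at most $B(v)$.

Write $A=\{e_{i_1},\dots,e_{i_q}\}$ with $i_1<\dots<i_q$. The first $j$ of these edges have level at most $\ell_v(e_{i_j})$. Since $A$ fits, $\ell_v(e_{i_j})\ge j$. For $j\ge3$, this gives $X_{i_j}>j-2$. Moreover, $\varphi\ge p(e_{i_j})$ throughout $(0,X_{i_j}]$. Hence
$$\sum_{j=3}^{q}p(e_{i_j})\ \le\ \sum_{j=3}^{q}\int_{j-3}^{j-2}\varphi(s)\,ds\ \le\ B(v).\qquad ∎$$

By part (c), it suffices to find an admissible Steiner tree. The search uses only parts (a) and (b) and constraints (1) and (2).

### 4.2 Witnesses of Infeasibility

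A *partial solution* is an admissible forest $F$ that contains $N$ and in which every node of degree at most one is a terminal. In particular, each tree of $F$ contains a terminal.

An integer $k\ge0$ is *tight at $v$* if $|\delta_F(v)\cap P_v(k)|=k$. The number 0 is always tight, and 1 is never tight. At a node outside $F$, only 0 is tight.

**Definition 2.** A *labeling* of a partial solution $F$ consists of thresholds and regions, as follows.

- Every node $v$ has a *threshold* $k_v$ that is tight at $v$. An edge is *blocked at $v$* if it belongs to $P_v(k_v)$. An edge of $G$ is *free* if it is blocked at neither endpoint, and *blocked* otherwise.
- The *pieces* are the components obtained by deleting the blocked edges from $F$. Every piece $C$ has a *region* $R(C)\subseteq V$ with $R(C)\cap V(F)=V(C)$. The regions are pairwise disjoint.

An *exit* is a free edge that has exactly one endpoint in $R(C)$, for some piece $C$.

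We show that a labeling of a disconnected partial solution without an exit would witness the infeasibility of $(z,y)$. Call a node *active* if $k_v>0$, and let $W$ be the set of active nodes. Thus $W\subseteq V(F)$, and $k_v\ge2$ for all $v\in W$. For a piece $C$, put $y(C)=\max_{v\in V(C)}y_v$.

**Lemma 3.** *If a labeling has no exit, then*
$$\sum_{C}y(C)-1\ \le\ \sum_{v\in W}(k_v-2+y_v), \tag{4}$$
*where the first sum ranges over all pieces.*

**Proof.** The piece containing $r$ has $y(C)=1$. The region of any other piece $C$ avoids $r$, so by (2) the arcs entering $R(C)$ have total $z$-value at least $y(C)$.

An arc enters at most one region. As there is no exit, every arc entering a region belongs to a blocked edge. Hence the left side of (4) is at most the total $x$-value of the blocked edges. This total is at most $\sum_{v\in W}x(P_v(k_v))$, and Lemma 2(b) completes the proof. ∎

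Divide the pieces into three classes. Class $\mathcal A$ consists of the pieces containing an active node. Class $\mathcal T$ consists of the other pieces that contain a terminal. Class $\mathcal S$ consists of the remaining pieces.

**Lemma 4.** *If $F$ has $c$ trees, then every labeling of $F$ satisfies*
$$\sum_{v\in W}k_v\ \le\ 2|\mathcal A|+|\mathcal T|-c. \tag{5}$$

**Proof.** Contract every piece of $F$. The result is a forest $\Gamma$ with $c$ trees, whose edges are the blocked edges of $F$. By tightness, exactly $k_v$ edges of $F$ are blocked at $v$. Each of them leaves the piece containing $v$. Therefore
$$\sum_{v\in W}k_v\le\sum_{C\in\mathcal A}\deg_\Gamma(C).$$

Suppose that $\deg_\Gamma(C)\le1$. Then $C$ contains a node of degree at most one in $F$. This is clear if $C$ is a single node. Otherwise $C$ has two leaves, and at most one of them meets an edge of $F$ leaving $C$. Such a node is a terminal. Hence every piece in $\mathcal S$ has degree at least two in $\Gamma$.

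At most $c$ pieces are isolated in $\Gamma$, so the degrees of the pieces in $\mathcal T$ sum to at least $|\mathcal T|-c$. The sum of all degrees in $\Gamma$ is $2(|\mathcal A|+|\mathcal T|+|\mathcal S|-c)$. Subtracting $2|\mathcal S|$ and $|\mathcal T|-c$ gives (5). ∎

**Theorem 2.** *If a partial solution has at least two trees, then each of its labelings has an exit.*

**Proof.** Suppose that a labeling of a partial solution with $c$ trees has no exit. Every piece $C\in\mathcal A$ contains an active node $v$, and $2-y_v\ge2-y(C)$. Since all the numbers $2-y_v$ are positive,
$$\sum_{v\in W}(2-y_v)\ \ge\ 2|\mathcal A|-\sum_{C\in\mathcal A}y(C).$$
Combine this with (4) and (5), and recall that $y(C)=1$ for $C\in\mathcal T$. We obtain
$$\sum_C y(C)-1\ \le\ |\mathcal T|+\sum_{C\in\mathcal A}y(C)-c\ \le\ \sum_C y(C)-c.$$
Thus $c\le1$. ∎

### 4.3 The WBD-ST Rounding Algorithm

The algorithm starts with the forest consisting of the isolated terminals. It works in phases, each of which reduces the number of trees by one. During a phase, the forest $F$ stays fixed while its labeling changes. Tightness always refers to this fixed forest.

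#### 4.3.1 Ports & Plans

Let $C$ be a piece. A *substitute* for $C$ is a tree $Q$ of free edges with
$$V(C)\subseteq V(Q)\subseteq R(C).$$
We write $F[C\to Q]$ for the graph obtained from $F$ by deleting the edges of $C$ and adding $Q$.

The nodes of $Q$ that are not in $C$ lie outside $F$. Hence $F[C\to Q]$ is a forest that contains $V(F)$ and has the same number of trees as $F$. Its edge set differs from that of $F$ only in free edges with both endpoints in $R(C)$. Since regions are disjoint, substitutions for different pieces can be made together, and each node is affected by at most one of them.

A *port* of $C$ is a pair $(v,g)$ such that:

- $v\in R(C)$, and $g\in\delta(v)$ has its other endpoint outside $R(C)$;
- $g$ is not in $F$ and is not blocked at $v$.

A *plan* for this port is a substitute $Q$ for $C$ such that $v\in V(Q)$, the forest $F[C\to Q]$ is admissible, and
$$\delta_{F[C\to Q]}(v)\cup\{g\}\quad\text{fits at }v.$$
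In other words, a plan makes room for $g$ at $v$ by changes inside one region. The algorithm maintains the following property.

**Invariant.** *A plan is stored for every port of every piece.*

At the start of a phase, let $k_v$ be the largest tight number at $v$, and let $R(C)=V(C)$ for every piece. If $(v,g)$ is a port of $C$, then $\ell_v(g)>k_v$, so no $k\ge\ell_v(g)$ is tight at $v$. Hence $\delta_F(v)\cup\{g\}$ fits, and $C$ itself is a plan.

#### 4.3.2 Processing an Exit

While $F$ is disconnected, Theorem 2 supplies an exit $e=uu'$, with $u\in R(C)$ and $u'\notin R(C)$ for some piece $C$. A free edge of $F$ has both endpoints in one piece, so $e$ is not in $F$. Thus $(u,e)$ is a port of $C$. Let $Q$ be its plan.

If $u'$ lies in the region of another piece $C'$, then $(u',e)$ is a port of $C'$, with a plan $Q'$. In that situation we define
$$H=F[C\to Q][C'\to Q']+e. \tag{6}$$
The two plans act on disjoint regions, and each makes room for $e$ at its own endpoint. Therefore $H$ is admissible.

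There are three kinds of steps.

**Grow.** If $u'$ lies in no region, add it to $R(C)$.

**Connect.** If $u'\in R(C')$ and the pieces $C,C'$ lie in different trees of $F$, then $H$ is an admissible forest with one tree fewer than $F$. Repeatedly delete its nonterminal leaves. Every tree of $H$ contains a terminal, so the result is a partial solution with one tree fewer than $F$. This ends the phase.

**Merge.** Suppose that $u'\in R(C')$ and that $C,C'$ lie in the same tree of $F$. Let $\Pi$ be the set of blocked edges on the path of $F$ between $C$ and $C'$. Let $U$ be the set of nodes at which some edge of $\Pi$ is blocked.

For each $v\in U$, choose an edge $f_v\in\Pi\cap P_v(k_v)$ of smallest level at $v$. Lower the threshold of $v$ to
$$k'_v=\max\{k:\ k<\ell_v(f_v)\text{ and }k\text{ is tight at }v\}. \tag{7}$$
All other thresholds stay the same.

Every edge of $\Pi$ is now free, and free edges remain free. Every edge that becomes free has an endpoint in $U$, and hence in a piece met by the path. Consequently, several old pieces unite into a single new piece $D$, which contains $C$, $C'$, $\Pi$ and $U$. All other pieces are unchanged. Let $R(D)$ be the union of the regions of the old pieces contained in $D$.

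**Lemma 5.** *A Grow or Merge step produces a labeling of $F$, and plans for all its ports can be constructed from the stored plans.*

**Proof.** Consider a Grow step. The node $u'$ is outside $F$, because the regions cover $V(F)$. So the new regions satisfy Definition 2. Old ports that are still ports keep their plans.

Each new port has the form $(u',g)$ with $g\ne e$, and we give it the plan $Q+e$. There is room for $e$ at $u$, since $Q$ is a plan for $(u,e)$. The set $\{e,g\}$ fits at $u'$ by Lemma 2(a).

Now consider a Merge step. The new thresholds are tight, and the new regions satisfy Definition 2. The region of a piece other than $D$ contains no node of $U$. Such a piece has the same ports as before, and its plans remain valid.

Let $(v,g)$ be a port of $D$. Below, $k_v$ denotes the threshold before the step.

*Case 1: $\ell_v(g)>k_v$.* Let $C''\subseteq D$ be the old piece whose region contained $v$. Then $(v,g)$ was a port of $C''$, with some plan $Q''$. Let $Q^+$ be obtained from $D$ by substituting $Q''$ for $C''$. It is a substitute for $D$ that contains $v$, and
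$$F[D\to Q^+]=F[C''\to Q''].$$
Hence $Q^+$ is a plan for $(v,g)$.

*Case 2: $\ell_v(g)\le k_v$.* Since $g$ is no longer blocked at $v$, we have $v\in U$ and $\ell_v(g)>k'_v$.

The graph $H$ in (6) has exactly one cycle. Substitutions do not change the forest obtained by contracting the pieces, so this cycle contains every edge of $\Pi$. In particular, it contains $f_v$.

Form $Q^+$ from $D$ by substituting $Q$ for $C$ and $Q'$ for $C'$, adding $e$, and deleting $f_v$. Then $Q^+$ is a tree, all its edges are free after the step, and $v\in V(D)\subseteq V(Q^+)\subseteq R(D)$. Moreover,
$$F[D\to Q^+]=H-f_v,$$
which is admissible.

It remains to check that there is room for $g$. Put $A=\delta_H(v)$ and $A'=(A\setminus\{f_v\})\cup\{g\}$. We know that $A$ fits at $v$ and that $f_v\in A$. Fix $k\ge 0$.

- If $k<\ell_v(g)$, then $g\notin P_v(k)$. So $|A'\cap P_v(k)|\le|A\cap P_v(k)|\le k$.
- If $k\ge\ell_v(f_v)$, then deleting $f_v$ compensates for adding $g$. Again $|A'\cap P_v(k)|\le|A\cap P_v(k)|\le k$.
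- Otherwise, $k'_v<\ell_v(g)\le k<\ell_v(f_v)\le k_v$. By (7), the number $k$ is not tight at $v$. All edges of $P_v(k)$ were blocked before the step, and $H$ agrees with $F$ on such edges. Hence $|A\cap P_v(k)|=|\delta_F(v)\cap P_v(k)|\le k-1$, which gives $|A'\cap P_v(k)|\le k$.

Thus $A'$ fits at $v$, and $Q^+$ is a plan. ∎

**Algorithm 1** Admissible Steiner Tree

```
 1: Compute the levels from (z, y).
 2: Let F consist of the isolated terminals.
 3: while F has at least two trees do
 4:    Set each threshold to the largest tight number.
 5:    For each piece C, set R(C) = V(C) and use C as the plan of its ports.
 6:    repeat
 7:       Choose an exit e = uu' with u in R(C) and u' not in R(C).
 8:       if u' lies in no region then
 9:          Grow, and update the plans.
10:       else if u' lies in the region of a piece in the same tree as C then
11:          Merge, and update the plans.
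12:       else
13:          Connect, and let F be the resulting partial solution.
14:       end if
15:    until a Connect step has been made
16: end while
17: return F
```

**Claim 1.** *Once the levels are known, Algorithm 1 returns an admissible Steiner tree in $O(n^3m)$ time.*

**Proof.** By Theorem 2 and Lemma 5, line 7 can always be executed and the required plans are available. A phase has at most $n-|V(F)|$ Grow steps. It has at most $|V(F)|-1$ Merge steps, since each reduces the number of pieces. Therefore it reaches a Connect step within $n$ steps. After $|N|-1$ phases, $F$ is an admissible Steiner tree.

There are at most $2m$ ports at any time. Each plan has fewer than $n$ edges and is assembled in $O(n)$ time, as in Lemma 5. Thus a step takes $O(nm)$ time. ∎

**Theorem 3.** *Any feasible solution of $\mathrm{LP}(G,B)$ can be turned, in polynomial time, into a Steiner tree $T$ with the following property. At every node $v$, the edges of $\delta_T(v)$ other than the two heaviest have total power at most $B(v)$. In particular,*
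$$\mathrm{wdeg}_T(v)\le B(v)+2M(v).$$

**Proof.** Combine Claim 1 with Lemma 2(c). ∎

**Corollary 1.** *There is a polynomial time algorithm that either proves a WBD-ST instance infeasible, or returns a Steiner tree that has the property in Theorem 3 and satisfies $\mathrm{wdeg}_T(v)\le3B(v)$ for all $v$.*

**Proof.** Delete every edge $uv$ with $p(uv)>\min\{B(u),B(v)\}$, as no feasible tree uses it. In the remaining graph, $M(v)\le B(v)$ for all $v$. If its program is infeasible, then so is the instance, by Lemma 1. Otherwise apply Theorem 3. ∎

### 4.4 Approximating the Maximum Lifetime

Theorem 3 is the hypothesis of Theorem 1 with $\gamma=2$. This proves our main result.

**Theorem 4.** *For arbitrary batteries, link powers and terminal sets, a deterministic polynomial time algorithm finds a Steiner tree $T$ such that*
$$\frac1{l(T)}\le\frac1{l(T^\circ)}+2\tau(T^\circ)\qquad\text{for every Steiner tree }T^\circ. \tag{8}$$
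*In particular, if $T^*$ is any tree of maximum lifetime, then*
$$l(T)\ \ge\ \frac{\sigma^*}{1+2\rho(T^*)}\ \ge\ \frac{\sigma^*}{3}.$$

## 5 Antenna Limits & One-Way Multicast

### 5.1 A Limited Number of Antennas

Suppose that node $v$ has $a(v)\ge1$ antennas, so that it should have at most $a(v)$ tree neighbors. The additive-one degree guarantee of [3, 7] can be obtained together with our lifetime guarantee.

**Corollary 2.** *Suppose that some Steiner tree has degree at most $a(v)$ at every node $v$, where the $a(v)$ are positive integers. Let $\sigma_a$ be the largest lifetime of such a tree. One can find in polynomial time a Steiner tree with lifetime at least $\sigma_a/3$ and degree at most $a(v)+1$ at every node.*

**Proof.** Add the constraints
$$1-y_v+x(\delta(v))\le a(v)\qquad\text{for all }v\in V$$
to the programs in the proof of Theorem 1. If $T^\circ$ respects the antenna limits, the solution constructed in Lemma 1 satisfies these constraints. So (8) holds for every such $T^\circ$.

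The new constraints give $X_i\le a(v)$ for all $i$. Hence every level at $v$ is at most $a(v)+1$, and an admissible tree has at most $a(v)+1$ edges at $v$. ∎

### 5.2 One-Way Multicast, Uniform Batteries

In one-way multicast, the tree is directed away from $r$, and a node pays only for the edges to its children. The *one-way lifetime* is defined as in Definition 1, using these payments and taking the minimum over nodes that have children. This setting was left open in [7]. We treat the case of equal batteries, with symmetric powers as in Section 2.

**Corollary 3.** *If all batteries are equal, the tree of Theorem 4 is a 4-approximation for one-way multicast.*

**Proof.** Let $b$ be the common battery, and let $T^\circ$ have the maximum one-way lifetime $\sigma$. The child edges of any node of $T^\circ$ have total power at most $b/\sigma$. In particular, every edge of $T^\circ$ has power at most $b/\sigma$, so $\tau(T^\circ)\le1/\sigma$.

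A node has at most one parent edge. Hence $\mathrm{wdeg}_{T^\circ}(v)\le2b/\sigma$ for all $v$, and $1/l(T^\circ)\le2/\sigma$. By (8), $l(T)\ge\sigma/4$. The one-way lifetime of $T$ is at least $l(T)$. ∎

## 6 Conclusions

We gave a 3-approximation for the maximum-lifetime Steiner tree with directional antennas, for arbitrary powers and batteries. This improves the ratio $O(\log^2n)$ of [7] and the ratio 7 of [2], and it brings the Steiner case level with the best ratio known for spanning trees.

Several questions remain. We have not closed the gap between the hardness bound of 2 and the ratio 3, even for spanning trees. Unlike the algorithm of [2], ours gives no guarantee on the total cost of the tree and does not handle higher connectivity. Finally, Corollary 3 uses the equality of the batteries to bound the cost of a parent edge, so one-way multicast with arbitrary batteries needs a different argument.
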